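# Conservative Identification in the Limit of Rigid Grammars over a Finite Set of Types Can Be Exactly as Hard as Any NP Search Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In (Kanazawa, 1998) several classes of classical categorial grammars were shown to be identifiable in the limit. In (Costa Florêncio, 2000) consistent and prudent learning of some of them was shown to be NP-hard. That paper asked which subclasses are tractable, and whether the complexity of learning a class can be read off from its structure.

This paper answers these questions for learning from structures of the classes $\mathcal G_T$ of rigid grammars with types from a fixed finite set $T$. The alphabet is unbounded, and learning functions are required to be responsive, consistent and prudent. Under these requirements alone, learning is either polynomial or NP-hard, and a decidable property of $T$ tells which.

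The main result is that no such classification survives when the learner must also be conservative, unless $\mathrm P=\mathrm{NP}$. For *every* NP search problem there is a $T$ such that conservative learning of $\mathcal G_T$, from structures or from strings, is polynomial-time equivalent to that problem. For structures, the complexities that occur are exactly those of NP search problems with a bounded number of rounds. Thus one set of types makes learning equivalent to factoring, and another makes it equivalent to graph isomorphism. If $\mathrm P\neq\mathrm{NP}$, there are classes of intermediate complexity, and efficient conservative learnability of $\mathcal G_T$ is undecidable.

## 1 Identification in the Limit

In the model of (Gold, 1967), a *text* for a nonempty language $L$ is an infinite sequence whose members are exactly the sentences of $L$. A *learning function* $\varphi$ maps nonempty finite sequences of sentences to grammars. It may be undefined on some sequences; I treat 'undefined' as an answer that the function gives explicitly.

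The function *learns* a class of grammars $\mathcal G$ if, on every text for a language generated by a member of $\mathcal G$, its conjectures converge to a grammar for that language. A *sample* is a nonempty finite set of sentences. A grammar *covers* a sample, or a sequence, if it generates all the sentences in it.

### 1.1 Constraints on Learning Functions

The first definition collects the constraints used in (Costa Florêncio, 2000).

**Definition 1 (Admissible Learning)** *A learning function $\varphi$ is* admissible *for $\mathcal G$ if it learns $\mathcal G$ and is*

1. prudent: *all its conjectures are in $\mathcal G$;*
2. responsive *and* consistent: *if some member of $\mathcal G$ covers $\sigma$, then $\varphi(\sigma)$ is defined and covers $\sigma$.*

**Definition 2 (Conservative Learning)** *A learning function is* conservative *if it keeps its conjecture whenever that conjecture generates the next sentence.*

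A related demand from the study of language acquisition is that the learner should never overgeneralize (Berwick, 1985).

**Definition 3 (Subset Principle)** *A grammar $G\in\mathcal G$ is* tight *for a sample $D$ if it covers $D$, and no member of $\mathcal G$ that covers $D$ generates a proper subset of the language of $G$. An admissible learning function* obeys the Subset Principle *if its conjecture is tight whenever some member of $\mathcal G$ covers the input.*

A conservative admissible function obeys the Subset Principle. Otherwise its input could be continued to a text for a strictly smaller language, and on that text it would never change its mind. The connection between conservative learning and least languages goes back to (Angluin, 1980a; Angluin, 1980b).

### 1.2 Time Complexity of Learning Functions

A learning function has *polynomial update-time* if $\varphi(\sigma)$ can be computed in time polynomial in the size of $\sigma$. By itself this means little, since a learner can postpone its work until more data have arrived (Pitt, 1989). Two ways of making the requirement meaningful are compared in (Costa Florêncio, 2000). One adds consistency. The other, due to Angluin, adds both consistency and conservatism.

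Published lower bounds for categorial grammars have mostly been obtained one class at a time. In (Costa Florêncio, 2000) admissible learning of the least-valued and least-cardinality grammars was shown to be NP-hard. This was extended to the $k$-valued grammars for each $k\geq2$ in (Costa Florêncio, 2001), and to rigid grammars learned from strings in (Costa Florêncio, 2002). Parameterized versions are found in (Costa Florêncio and Fernau, 2012). See (Wiehagen and Zeugmann, 1994) for the cost of consistency in the case of pattern languages.

The aim here is to determine all the complexities that occur in an infinite family of classes. They will be measured against the following problems.

**Definition 4 (Bounded Search Problems)** *A* search problem with $d$ rounds *is given by a polynomial $p\geq1$ and a polynomial-time predicate $W$. Let $x$ be a binary string. A sequence $(y_1,\dots,y_j)$ of binary strings of length $p(|x|)$, with $0\leq j\leq d$, is* legal *for $x$ if $W(x,y_1,\dots,y_i)$ holds for $1\le i\leq j$. A* solution *for $x$ is a legal sequence that has no legal proper extension. A* bounded search problem *is a search problem with $d$ rounds for some constant $d\geq1$.*

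Every $x$ has a solution, possibly the empty sequence. The problems with one round are the usual *NP search problems*: find a witness, or report correctly that there is none.

**Definition 5 (Equivalence)** *Conservative learning of $\mathcal G$ is* equivalent *to a bounded search problem $\Pi$ if both of the following hold.*

1. *There is a polynomial-time oracle algorithm that computes a conservative admissible learning function for $\mathcal G$, whichever function solving $\Pi$ is used as its oracle.*
2. *There are polynomial-time maps $x\mapsto\sigma_x$ and $\alpha$ such that $\alpha(x,\varphi(\sigma_x))$ is a solution for $x$, for every $x$ and every admissible $\varphi$ that obeys the Subset Principle.*

In particular, $\mathcal G$ then has a conservative admissible learning function with polynomial update-time if and only if $\Pi$ can be solved in polynomial time.

## 2 Classical Categorial Grammar and Structure Languages

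The notation follows (Kanazawa, 1998). *Types* are built from primitive types with the operators $/$ and $\backslash$, and one primitive type $t$ is distinguished. Symbols come from a countably infinite alphabet. A *rigid grammar* $G$ assigns one type $G(u)$ to each of finitely many symbols $u$.

A *structure* is a symbol, or has the form $\mathtt{fa}(s_1,s_2)$ or $\mathtt{ba}(s_1,s_2)$, where $s_1$ and $s_2$ are structures.

- If $s_1$ has type $B/A$ and $s_2$ has type $A$, then $\mathtt{fa}(s_1,s_2)$ has type $B$.
- If $s_1$ has type $A$ and $s_2$ has type $A\backslash B$, then $\mathtt{ba}(s_1,s_2)$ has type $B$.

The daughter of type $A$ is the *argument* and the other is the *functor*. Under a rigid grammar a structure has at most one type.

The *structure language* $\mathrm{FL}(G)$ consists of the structures of type $t$. The *string language* $\mathrm L(G)$ consists of their strings of leaves. Sentences are structures unless stated otherwise. I write $s[u]$ and $s[v]$ for two structures that are identical except that one leaf is $u$ in the first and $v$ in the second.

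**Proposition 6** *If $G$ is rigid and $s[u],s[v]\in\mathrm{FL}(G)$, then $G(u)=G(v)$.*

**Proof:** Follow the path from the root to the leaf in question. At the root both structures have type $t$. At each application, the daughter off the path is the same in both structures. Its type and the type of the mother together determine the type of the daughter on the path. □

## 3 The Classes of Grammars

### 3.1 Rigid Grammars over a Set of Types

**Definition 7** *For a nonempty finite set of types $T$, let $\mathcal G_T$ be the class of all rigid grammars that assign only types from $T$.*

The learner thus knows the available categories and has to find the category of each word. These are subclasses of the rigid grammars, and so of the $k$-valued grammars for every $k$. The full class of rigid grammars can be learned from structures by unification (Buszkowski and Penn, 1990), conservatively and with polynomial update-time (Kanazawa, 1998). That learner is not prudent for $\mathcal G_T$, however.

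Restricting a grammar to the symbols of a sample that it covers gives a grammar that still covers the sample, and does not enlarge the language. In questions of tightness it therefore suffices to consider grammars defined on exactly those symbols.

**Proposition 8** *For fixed $T$, and $G,G'\in\mathcal G_T$ defined on the same symbols, $\mathrm{FL}(G)\subseteq\mathrm{FL}(G')$ can be tested in polynomial time.*

**Proof:** The answer depends only on the set of pairs $(G(u),G'(u))$. Indeed, a counterexample can be carried over to any two grammars with the same set of pairs, by replacing each symbol with one that has the same pair of types. There are finitely many subsets of $T\times T$, so the answers form a finite table. □

**Proposition 9** *Fix $T$.*

1. *A procedure that finds a covering grammar in $\mathcal G_T$, or reports that there is none, yields an admissible learning function for $\mathcal G_T$.*
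2. *A procedure that finds a tight grammar in $\mathcal G_T$, or reports that there is no covering grammar, yields a conservative admissible learning function for $\mathcal G_T$.*

*In both cases the update-time is polynomial, apart from calls to the procedure.*

**Proof:** 1. Given the sample $D$, let $\sim$ be the least equivalence relation on its symbols with $u\sim v$ whenever $D$ contains a pair $s[u],s[v]$. By Proposition 6, every covering grammar is constant on the classes of $\sim$. If there are more than $|T|$ classes, call the procedure. Otherwise there are at most $|T|^{|T|}$ candidates. Use Proposition 8 to return the first tight one in a fixed ordering of grammars, if there is one.

Consider a text for $L=\mathrm{FL}(G)$. Eventually all symbols of $L$ have appeared, and any two with the same type in $G$ are related by $\sim$. From then on there are at most $|T|$ classes. The finite set of covering grammars on these symbols shrinks until it consists of those whose language includes $L$. The tight ones among them generate $L$, so the conjectures converge correctly.

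2. Read the input from left to right. Keep the current conjecture if there is one and it generates the next sentence. Otherwise call the procedure on all sentences read so far.

On a text for $L$, each conjecture is tight for a subset of $L$, so its language involves only symbols of $L$. The class has finitely many such languages. An abandoned language is never conjectured again, because it misses a sentence already seen. The conjectures therefore converge. The final language includes $L$, and by tightness it equals $L$. □

### 3.2 Learning without Conservatism

Admissible learning of $\mathcal G_T$ can be classified by a direct application of the dichotomy theorem for constraint satisfaction. I give this classification first, as the background for the main result.

A *Siggers operation* on a set is a four-place operation with $f(a,r,e,a)=f(r,a,r,e)$ for all $a,r,e$. It *preserves* a relation if applying it coordinatewise to four tuples of the relation always gives a tuple of the relation. For a finite set $\Gamma$ of relations on a finite set, $\mathrm{CSP}(\Gamma)$ is the problem of satisfying a conjunction of atomic formulas over $\Gamma$.

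**Theorem 10** (Bulatov, 2017; Zhuk, 2020) *If some Siggers operation preserves every relation in $\Gamma$, then $\mathrm{CSP}(\Gamma)$ can be decided, and satisfying assignments can be found, in polynomial time. Otherwise it is* NP*-complete.*

This formulation uses (Siggers, 2010) and (Kearnes et al., 2014). For the hardness part and the passage from decision to search, see (Bulatov et al., 2005).

A *shape* $S$ is a structure with blank leaves. If it has $n$ leaves, let $R_S\subseteq T^n$ be the set of assignments of types to these leaves that give $S$ the type $t$.

**Proposition 11** *If some Siggers operation on $T$ preserves every $R_S$, then $\mathcal G_T$ has an admissible learning function from structures with polynomial update-time. Otherwise every admissible learning function from structures is* NP*-hard. Given $T$, it is decidable which case applies.*

**Proof:** Call the leaf reached from a node by following functors the *head* of that node. A tuple belongs to $R_S$ if and only if the following hold:

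- each leaf has the slashes required by the applications it heads;
- at each application, the argument type requested by the head of the functor equals what remains of the type of the head of the argument;
- what remains of the type of the head of the root is $t$.

Each condition concerns at most two leaves. So $R_S$ is the conjunction of its projections to at most two coordinates. These projections can be computed in polynomial time, by fixing the types of at most two leaves and collecting the possible types of each node from the bottom up.

An operation that preserves all $R_S$ preserves their projections, and there are only finitely many unary and binary relations on $T$. In the first case, Theorem 10 therefore finds covering grammars in polynomial time, and Proposition 9 applies.

In the second case, choose for each of the finitely many Siggers operations a relation $R_S$ that it does not preserve. The CSP for these relations is NP-complete. An instance becomes a sample when its variables are read as symbols. It is satisfiable just if an admissible learning function returns a grammar that covers this sample.

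Finally, to test an operation $f$, take all tuples $(A_1,\dots,A_4,f(A_1,\dots,A_4))$ over $T$. Close this set under coordinatewise forward application and under coordinatewise backward application, with an extra value for failure. The closure is finite. The operation preserves every $R_S$ just if the closure contains no tuple $(t,t,t,t,B)$ with $B\neq t$. □

## 4 The Proof

**Theorem 12**

1. *For every bounded search problem $\Pi$ there is a finite set of types $T$ such that conservative learning of $\mathcal G_T$ is equivalent to $\Pi$, both from structures and from strings. In both settings $\mathcal G_T$ also has an admissible learning function with polynomial update-time. The set $T$ can be computed from $d$, $p$ and a polynomially clocked machine for $W$.*
2. *For every nonempty finite set of types $T$, conservative learning of $\mathcal G_T$ from structures is equivalent to some bounded search problem.*

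I begin with an informal account of part 1. It is easy to make a sample describe a computation, so that assigning types to it amounts to finding a witness. The difficulty is the upper bound. The learner has to handle *all* samples, and these may wire pieces of computations together so as to encode an NP-hard problem.

The types will therefore come in levels. At level 0 a symbol just receives a bit, and covering grammars are easy to find. At higher levels a symbol also carries copies of the bits of its neighbours, and part of a computation. A level 0 grammar is tight if its bits cannot be extended to a higher level. If the wiring is wrong, the learner can choose bits that make correct copying impossible, and so obtains a tight grammar cheaply. If the wiring is right, every choice of bits can be copied, and the learner has to solve $\Pi$.

A sample might try to prevent this by dictating the bits. The types are arranged so that it can dictate the bit of a symbol only by disclosing the type of that symbol at every level. Either everything is disclosed, and the problem is easy, or the border of the disclosed region again offers a cheap tight grammar.

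The closest earlier idea is in (Feder and Vardi, 1998), where every NP problem is shown to have an equivalent in monotone monadic SNP with inequality. There, inequalities rule out malformed inputs, and incomplete inputs are made harmless. A positive sample cannot state inequalities; in the present proof the learner's choice of bits takes their place. A comparable universality for constraint satisfaction, using infinite domains, is shown in (Bodirsky and Grohe, 2008).

Fix $\Pi$, with $d$, $p$ and $W$ as in Definition 4.

### 4.1 An Automaton for Illegal Sequences

For $1\leq j\leq d$ let $Y_j$ be a copy of $\{0,1\}^j$ whose members are treated as new letters. Put $Y=Y_1\cup\dots\cup Y_d$ and $\Lambda=\{\sharp,\triangleright,0,1\}\cup Y$. For binary strings $y_1,\dots,y_j$ of equal length, let $[y_1,\dots,y_j]$ be the string over $Y_j$ whose $i$-th letter lists their $i$-th bits.

Given $Q\supseteq\Lambda$ and $\delta:Q\times Q\to Q$, define $\Delta$ on nonempty strings over $\Lambda$ by
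$$\Delta(z_1)=z_1,\qquad \Delta(z_1\cdots z_n)=\delta\big(\Delta(z_1\cdots z_{n-1}),\,\Delta(z_2\cdots z_n)\big).$$

This is a trellis automaton (Čulík et al., 1984). It is well known that such automata can simulate Turing machines on padded input; compare (Ibarra and Kim, 1984). The version needed here also controls what happens when the padding is too short.

**Proposition 13** *There are a finite set $Q\supseteq\Lambda$, a state $\bot\in Q\setminus\Lambda$, a set $\mathrm{Rej}\subseteq Q\setminus(\Lambda\cup\{\bot\})$, a function $\delta:Q\times Q\to Q\setminus\Lambda$, and a predicate $\mathrm{Wide}(a,n,a')$ decidable in time polynomial in $a+n+a'$, such that:*

1. *$\delta(q,q')=\bot$ if one of $q,q'$ is $\bot$, or if exactly one of them is in $\Lambda$.*
2. *$\Delta(z)\in\mathrm{Rej}$ if and only if*
$$z=\sharp^a\triangleright x\,[y_1,\dots,y_j]\,\sharp^{a'},$$
*where $a,a'\geq1$, $x$ is binary, $1\leq j\leq d$, each $y_i$ has length $p(|x|)$, the sequence $(y_1,\dots,y_j)$ is not legal for $x$, and $\mathrm{Wide}(a,|x|+p(|x|),a')$ holds.*
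3. *Given $n\geq1$, some $a\geq1$ with $\mathrm{Wide}(a,n,a)$ can be written in unary in time polynomial in $n$.*

**Proof:** Take a polynomial-time Turing machine $M$ with one two-way infinite tape and blank $\sharp$. It starts on the first cell of an input $\triangleright w$, where $w\in\{0,1\}^*Y^+$. It halts in a rejecting state just if $w=x[y_1,\dots,y_j]$ for an illegal sequence of strings of length $p(|x|)$.

By the standard oblivious simulation (Arora and Barak, 2009, Chapter 1), we may assume that the halting time and the final head position depend only on $|w|$. After halting, the configuration stays unchanged.

The *content* of a cell is its tape symbol, together with the state if the head is there. The contents of three adjacent cells determine the next content of the middle one. Extend this local rule arbitrarily to all triples. Read the letter $\triangleright$ as a cell that holds the head in its initial state.

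The states outside $\Lambda\cup\{\bot\}$ are records. The record of a string contains:

- for length $2\tau+1$, the content of its middle cell at time $\tau$, and for length $2\tau+2$, the contents of its two middle cells at time $\tau$;
- its last letter, and the state reached on it by a deterministic finite automaton for $F=\sharp^+\triangleright\{0,1\}^*Y^+\sharp^+$;
- a flag saying whether the rejecting state of $M$ occurs in the first item for this string or for one of its substrings.

For a single letter these data are determined by the letter. For a longer string they are determined by the data of its two longest proper substrings. In the first item, two single cells are combined into a pair, or two overlapping pairs are combined by the local rule. This defines $\delta$ on all pairs that arise in computing $\Delta$. Let its value be $\bot$ on all other pairs. Let Rej consist of the records in which the finite automaton accepts and the flag is set.

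Suppose $z=\sharp^a\triangleright w\,\sharp^{a'}\in F$, and $M$ halts at time $\tau$ on position $i$, counted from the start of $z$. The flag of $z$ is set just if $M$ rejects and $1\leq i-\tau\leq i+\tau\leq|z|$. These inequalities depend only on $a$, $|w|$ and $a'$, and they define Wide. They hold for $a=a'=2\tau+1$. □

### 4.2 Networks and Their Colourings

The *colours of level $0$* are the two bits. For $1\leq j\leq d$, a *colour of level $j$* is a tuple
$$(\mathit{bit};\ \mathit{lc},\mathit{rc},\mathit{lp},\mathit{rp};\ q_1,\dots,q_j)\in\{0,1\}^5\times(Q\setminus\mathrm{Rej})^j.$$
The four middle components are the *copy bits*.

For a colour $c$ of level $j$ and $i\leq j$, the *projection* $c|_i$ is the bit of $c$ if $i=0$. Otherwise it results from deleting the states after $q_i$. Every colour of level $i$ is the projection of at least two colours of each higher level.

A *network* is a finite set of nodes with three kinds of data:

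- *triples* $(v,l,r)$, in which $v$ is a *parent*, $l$ its *left child* and $r$ its *right child*;
- *labels* from $\{\sharp,\triangleright,0,1,?\}$, attached to nodes;
- *pins*, each of which attaches a colour of level $d$ to a node.

No well-formedness is assumed. A node may occur in any number of triples and carry any number of labels and pins.

**Definition 14** *A* colouring of level $j$ *gives each node a colour of level $j$, in such a way that a node pinned to $c$ has colour $c|_j$. For $j\geq1$ the following are also required.*

1. *For each triple $(v,l,r)$,*
$$\mathit{lc}(v)=\mathit{bit}(l),\quad \mathit{rc}(v)=\mathit{bit}(r),\quad \mathit{lp}(l)=\mathit{rp}(r)=\mathit{bit}(v),\quad \mathit{rc}(l)=\mathit{lc}(r),$$
*and $q_i(v)=\delta(q_i(l),q_i(r))$ for $1\le i\leq j$.*
2. *If $v$ has a label other than $?$, then every $q_i(v)$ is that label. If $v$ has the label $?$, then $q_j(v)\in Y_j$, and each $q_i(v)$ is its prefix in $Y_i$.*

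The projection of a colouring to a lower level is again a colouring. A colouring is *final* if it is not the projection of a colouring of higher level. To verify finality it is enough to consider the next level.

**Proposition 15** *From $x$ one can compute in polynomial time a network $N_x$ without pins, such that a solution for $x$ can be read off from every final colouring of $N_x$.*

**Proof:** Choose $a$ with $\mathrm{Wide}(a,|x|+p(|x|),a)$, and put
$$z=\sharp^a\triangleright x\ ?^{p(|x|)}\ \sharp^a.$$
The nodes are the intervals $[i,k]$ of positions in $z$. The node $[i,i]$ has the label $z_i$. For $i<k$ there is a triple $([i,k],[i,k-1],[i+1,k])$.

In a colouring of level $j\geq1$, the states $q_j$ of the $?$-nodes spell a sequence $(y_1,\dots,y_j)$. Each state of an interval is the value of $\Delta$ on the corresponding states of its positions. The whole interval has no state in Rej, so the sequence is legal. We let a colouring of level 0 spell the empty sequence.

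Suppose the sequence has a legal extension by $y_{j+1}$. Define $q_{j+1}$ on single positions by the labels and by $[y_1,\dots,y_{j+1}]$, and on longer intervals by $\Delta$. Any substring of the form in Proposition 13(2) would contain the entire part between the two runs of $\sharp$. That part spells a legal sequence, so no new state is in Rej.

If $j\geq1$, this already gives a colouring of level $j+1$. If $j=0$, we must also supply copy bits. Each node has at most one left child and one right child. It is the left child of at most one node, and the right child of at most one node. Copy the bit of the relevant node if there is one, and use 0 otherwise. In the triple with parent $[i,k]$, both $\mathit{rc}(l)$ and $\mathit{lc}(r)$ are then 0 if $k=i+1$, and both are the bit of $[i+1,k-1]$ otherwise.

In either case the colouring was not final. A final colouring therefore spells a solution. □

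The next proposition is the central step. It shows that arbitrary networks are no harder than the networks $N_x$.

**Proposition 16** *With an oracle for $\Pi$, a final colouring can be found in polynomial time for every network that has a colouring.*

**Proof:** A network has a colouring just if it has one of level 0, that is, just if the pins at each node agree on their bit.

It suffices to treat networks that are connected by their triples. Given final colourings of the connected components, project them all to the least level among them. The result is final, because a component that attains this level cannot be lifted. For a connected network there are four cases.

*Case 1: every node is pinned.* Each level has at most one colouring, and it can be checked directly. Return the colouring of highest level.

*Case 2: some nodes are pinned and some are not.* By connectedness there are a pinned node $u$ and an unpinned node $u'$, one of which is a child of the other. In every colouring of level 1, a certain copy bit of $u$ equals the bit of $u'$. This copy bit is fixed by a pin of $u$. Return a colouring of level 0 that gives $u'$ the opposite bit. It is final.

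*Case 3: there are no pins, and there is a clash or a bad label.* Two distinct nodes $u,u'$ *clash* if one of the following holds:

- they are both left children, or both right children, of one node;
- they have a common left child, or a common right child;
- for some triple $(v,l,r)$, $u$ is a right child of $l$ and $u'$ is a left child of $r$.

In each situation, Definition 14 forces $\mathit{bit}(u)=\mathit{bit}(u')$ at level 1. A colouring of level 0 that gives them different bits is therefore final.

A node has a *bad label* if it has two different labels, or has both a label and children. Then there is no colouring of level 1, since different labels demand different letters and $\delta$ never yields a letter. Every colouring of level 0 is final.

*Case 4: there are no pins, clashes or bad labels.* Each node is now the parent in at most one triple. Define the *grounded* nodes inductively. Labelled nodes are grounded. A parent is grounded if its children are both grounded and are either both labelled or both unlabelled.

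I claim that each grounded node $v$ has a *base*, a sequence $(u_1,\dots,u_n)$ of labelled nodes, with the following properties. The base of a labelled node consists of that node alone. If $v$ has children $l$ and $r$, their bases are $(u_1,\dots,u_{n-1})$ and $(u_2,\dots,u_n)$.

The proof is by induction. If $l$ and $r$ are labelled, take $(l,r)$. If they are unlabelled, the right child of $l$ is also the left child of $r$, since there is no clash. Its base is both the base of $l$ without the first member and the base of $r$ without the last. So these two bases overlap as required.

Repeatedly passing to the left child shortens the base by one each time. Hence no base is longer than the number of nodes, and all bases can be computed in polynomial time. In every colouring of positive level,
$$q_i(v)=\Delta\big(q_i(u_1)\cdots q_i(u_n)\big).\tag{$*$}$$

Write $u\to u'$ if there is a triple $(v,u,u')$. As there are no clashes, each of $u,u'$ determines $v$, and hence determines the other. Consecutive members of a base are related by $\to$.

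Suppose the labels of some base read
$$\sharp^a\triangleright x\ ?^{p(|x|)}\ \sharp^{a'},$$
with $x$ binary, $a,a'\geq1$ and $\mathrm{Wide}(a,|x|+p(|x|),a')$. Call its sequence of $?$-nodes a *block* with *input* $x$.

Any one node of a block determines its position in the block, the input, and the whole block. Its position is the number of steps backwards along $\to$ to the first node not labelled $?$. Continuing back to $\triangleright$ gives $x$, and going forwards gives the rest of the block. Consequently the nodes of a block are distinct, different blocks are disjoint, and each block has a unique input.

Ask the oracle for a solution for the input of each block. Let $j$ be the least length of these solutions, with $j=d$ if there are no blocks.

If $j=0$, some input has no legal sequence of length 1. By $(*)$ and Proposition 13 there is then no colouring of level 1. Return any colouring of level 0.

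If $j\geq1$, construct a colouring of level $j$ as follows.

- Set all bits and copy bits to 0.
- Write the first $j$ members of each solution on its block, and write zeros on all other $?$-nodes.
- Give the remaining labelled nodes the states their labels demand.
- Define the states of the other grounded nodes by $(*)$.
- Let all states of ungrounded nodes be $\bot$.

The equations for $\delta$ hold at grounded parents by the definition of $\Delta$. An ungrounded parent has an ungrounded child, or has two grounded children of which exactly one is labelled. There the equations hold by Proposition 13(1). A state in Rej could only arise from a block that spells an illegal sequence, and there is no such block. So this is a colouring.

If $j=d$ it is final. If $j<d$, take a block whose solution has length $j$. A lift to level $j+1$ would spell a proper extension of this solution on the block. That extension is illegal, so $(*)$ would give a state in Rej. Hence the colouring is final. □

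### 4.3 The Types

Take $t$ and the colours of all levels as distinct primitive types. For colours $e_1,\dots,e_m$ write
$$t/\langle e_1,\dots,e_m\rangle=(\cdots(t/e_m)\cdots/e_2)/e_1.$$

Let $c_1,\dots,c_K$ list all colours of level $d$, and let $\kappa_j$ be the sequence $c_1|_j,\dots,c_K|_j$. Every colour of level $j$ occurs in $\kappa_j$. Number the five labels $1,\dots,5$.

The set $T$ consists of all colours and, for $0\leq j\leq d$, the following types:

- $t/\langle\kappa_j,e,e',e''\rangle$, for all colours $e,e',e''$ of level $j$ that Definition 14 permits on a parent, its left child and its right child;
- $t/\langle\kappa_j,e,c_1|_j,\dots,c_1|_j\rangle$, with $i+2$ copies of $c_1|_j$ at the end, for each label $i$ and each colour $e$ of level $j$ that Definition 14 permits on a node with that label.

At level 0 all colours are permitted. The copies of $c_1|_j$ serve only to distinguish the six kinds of sentence by length. A triple has $K+3$ arguments, and label $i$ has $K+3+i$.

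Under a grammar $G\in\mathcal G_T$ only single symbols can serve as arguments, because no application yields a colour. So $\mathrm L(G)$ consists of the strings $f\,u_1\cdots u_m$ with
$$G(f)=t/\langle G(u_1),\dots,G(u_m)\rangle.$$
The only possible structure of such a string is $\mathtt{fa}(\cdots\mathtt{fa}(f,u_1)\cdots,u_m)$. Learning $\mathcal G_T$ from strings and from structures is therefore the same problem, and I will use strings.

Let $D$ be a sample. Call the first symbol of a sentence its *head*, and the others its *arguments*. No grammar in $\mathcal G_T$ covers $D$ if a sentence has an impossible length, if a head occurs with two lengths, or if a symbol is both a head and an argument. Assume none of this happens.

Identify arguments that occur in the same position after the same head, and take the resulting equivalence classes as nodes. Each sentence $f\,u_1\cdots u_m$ contributes the following data:

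- For $1\le k\leq K$, the node of $u_k$ is pinned to $c_k$.
- If $m=K+3$, the nodes of the last three arguments form a triple.
- If $m=K+3+i$ with $i\ge1$, the node of $u_{K+1}$ gets label $i$, and the nodes of all later arguments are pinned to $c_1$.

Link two nodes if they occur in a common sentence. The connected classes of nodes, with their data, are networks, which I call the *parts* of $D$.

All arguments of a type in $T$ have the same level, so a covering grammar uses a single level on each part. By the definition of $T$ it gives a colouring of that part. Conversely, colourings of the parts determine types in $T$ for all arguments and heads. Thus *the covering grammars on the symbols of $D$ correspond exactly to the choices of one colouring for each part*.

**Proposition 17** *Let $G,G'\in\mathcal G_T$ be covering grammars on the symbols of $D$.*

1. *If $\mathrm L(G')\subseteq\mathrm L(G)$, then on each part the colouring of $G$ is a projection of the colouring of $G'$, possibly equal to it.*
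2. *If $D$ has one part, and the colouring of $G$ is a projection of that of $G'$ to a strictly lower level, then $\mathrm L(G')\subsetneq\mathrm L(G)$.*

**Proof:** 1. Let $u$ be an argument of a sentence $f\,u_1\cdots u_m$ in $D$. Let $j$ and $j'$ be the levels of its part in $G$ and $G'$.

Take any $k$ with $c_k|_{j'}=G'(u)$. Then $G'(u_k)=G'(u)$, so putting $u$ in the $k$-th argument position gives a sentence of $\mathrm L(G')$. This sentence is also in $\mathrm L(G)$, and hence
$$G(u)=G(u_k)=c_k|_j.$$

If $j'<j$, two such indices $k$ give different values of $c_k|_j$, which is impossible. So $j'\geq j$, and $G(u)=G'(u)|_j$.

2. The grammar $G$ results from $G'$ by replacing each colour with its projection. This substitution preserves derivations, so $\mathrm L(G')\subseteq\mathrm L(G)$. By part 1 the reverse inclusion fails. □

**Proof of Theorem 12, part 1:** Given a sample, compute its parts and check whether each has a colouring of level 0. This decides in polynomial time whether a covering grammar exists, and finds one if so. Proposition 9(1) gives an admissible learning function with polynomial update-time.

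With an oracle for $\Pi$, use Proposition 16 to find a final colouring of each part. By Proposition 17(1) the corresponding grammar is tight. Proposition 9(2) now gives the first condition of Definition 5.

For the second condition, take one symbol for each node of $N_x$, and $K$ further symbols $a_1,\dots,a_K$. For each triple and each label of $N_x$, write the sentence that expresses it. Give this sentence a fresh head, use $a_1,\dots,a_K$ as its first $K$ arguments, and use $a_1$ for the copies at the end. Let $\sigma_x$ list these sentences.

This sample has a single part, which consists of $N_x$ and $K$ additional nodes. Each additional node has one pinned colour and has no labels or triples. So the colourings of the part correspond to those of $N_x$, level by level. In particular the sample has a covering grammar.

An admissible $\varphi$ that obeys the Subset Principle returns a tight grammar on $\sigma_x$. By Proposition 17(2) its colouring is final, and by Proposition 15 it spells a solution for $x$.

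Every step in the construction of $T$ is effective. □

### 4.4 The Converse

**Proof of Theorem 12, part 2:** Let $T$ be any nonempty finite set of types, and let $D$ be a sample of structures. Consider covering grammars $G,G'$ on the symbols of $D$ with $\mathrm{FL}(G')\subseteq\mathrm{FL}(G)$.

Suppose $G'(u)=G'(v)$, and take some $s[u]\in D$. Then $s[v]\in\mathrm{FL}(G')\subseteq\mathrm{FL}(G)$, so $G(u)=G(v)$ by Proposition 6. The partition of the symbols by their types can therefore only become finer along a descending chain of languages.

Each such partition has at most $|T|$ classes. So at most $|T|$ partitions occur along a chain, and each belongs to at most $|T|^{|T|}$ grammars. A strictly descending chain thus has at most $d=|T|^{|T|+1}$ members.

Define a search problem with $d$ rounds as follows. The input codes a sample $D$, and each $y_i$ codes a grammar in $\mathcal G_T$ on its symbols. A sequence is legal if all its grammars cover $D$ and their languages descend strictly. By Proposition 8 this is a polynomial-time condition. For an input that codes no sample, only the empty sequence is legal.

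The empty sequence is a solution for $D$ just if $D$ has no covering grammar. By the bound on chains, the last member of any other solution is tight. Proposition 9(2) therefore gives the first condition of Definition 5.

For the second condition, present $D$ to the learning function. If it returns a covering grammar, that grammar is tight, and its restriction to the symbols of $D$ is a solution of length one. If it does not, the empty sequence is a solution. □

### 4.5 Consequences

In the following corollaries, learning may be from structures or from strings. All the classes obtained have admissible learning functions with polynomial update-time, so any hardness is caused by the additional demand of conservatism.

**Corollary 18** *There is a finite $T$ for which conservative learning of $\mathcal G_T$ is equivalent to finding a nontrivial divisor of an integer. There is another for which it is equivalent to finding an isomorphism between two graphs. For each $m\geq3$ there is a finite $T$ such that $\mathcal G_T$ has a conservative admissible learning function with polynomial update-time just if $3$-colourable graphs can be $m$-coloured in polynomial time.*

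**Proof:** The first two are problems with one round. For the third use two rounds. Let $y_1$ be an $m$-colouring of the graph or a dummy string. Let $y_2$ be legal only after the dummy, and only if it is a 3-colouring.

For a 3-colourable graph every solution contains an $m$-colouring. Conversely, run a polynomial-time colouring algorithm with a clock. If it produces an $m$-colouring, that is a solution. If it does not, the graph is not 3-colourable, and the dummy alone is a solution. □

**Corollary 19** *If $\mathrm P\neq\mathrm{NP}$, there is a finite $T$ such that no conservative admissible learning function for $\mathcal G_T$ has polynomial update-time, although some such function is not* NP*-hard, even under Turing reductions.*

**Proof:** Let $A$ be the NP-complete set of pairs consisting of a Boolean formula and a partial assignment that extends to a satisfying one. Code the pairs so that assigning a further variable does not change the length.

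The construction in (Ladner, 1975) gives a set $S$ of lengths, decidable in polynomial time in unary, with the following property. The set $A_S=\{x\in A:|x|\in S\}$ is neither in P nor NP-hard under Turing reductions.

Let $\Pi$ ask for a satisfying extension, with no witnesses allowed when $|x|\notin S$. Solving $\Pi$ decides $A_S$. An oracle for $A_S$ solves $\Pi$, by assigning the variables one at a time. Now apply Theorem 12. □

**Corollary 20** *If $\mathrm P\neq\mathrm{NP}$, it is undecidable whether, for a given finite $T$, the class $\mathcal G_T$ has a conservative admissible learning function with polynomial update-time.*

**Proof:** Given a Turing machine $Z$, let $W(x,y)$ say that $y$ satisfies the formula $x$ and that $Z$ halts on empty input within $|x|$ steps. If $Z$ never halts, the empty sequence is always a solution. If $Z$ halts, the problem is NP-hard. By Theorem 12 a corresponding set $T$ can be computed from $Z$. □

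## 5 Conclusion and Further Research

For rigid grammars over a finite set of types, learned prudently from structures, the two criteria of efficiency discussed in (Costa Florêncio, 2000) behave very differently. With consistency alone, a decidable closure property separates polynomial from NP-hard learning. With conservatism added, the complexities are exactly those of the bounded search problems. Unless $\mathrm P=\mathrm{NP}$, there is then neither a dichotomy nor a decidable criterion for tractability, and some of these classes are intractable without being NP-hard. The same holds if conservatism is replaced by the Subset Principle.

The construction needs no lexical ambiguity, no recursion and no higher-order types, and it uses only one of the two slashes. It does need prudence, and it needs an unbounded alphabet, since over a fixed alphabet $\mathcal G_T$ is finite. The sets $T$ are large and made for the purpose. The theorem limits what a general theory can achieve, and makes no claim about the categories of any particular natural language.

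Part 2 of Theorem 12 was proved for structures only, because it relies on Proposition 6. Whether further complexities occur for strings is left open, as is the corresponding question for the class of all $k$-valued grammars over $T$, with $k\geq2$. It would also be useful to find linguistically reasonable conditions on $T$ under which a dichotomy for conservative learning does hold.

## References

D. Angluin. 1980a. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62.

D. Angluin. 1980b. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135.

S. Arora and B. Barak. 2009. *Computational Complexity: A Modern Approach*. Cambridge University Press.

R. C. Berwick. 1985. *The Acquisition of Syntactic Knowledge*. MIT Press.

M. Bodirsky and M. Grohe. 2008. Non-dichotomies in constraint satisfaction complexity. In *Proceedings of ICALP 2008*.

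A. Bulatov. 2017. A dichotomy theorem for nonuniform CSPs. In *Proceedings of FOCS 2017*.

A. Bulatov, P. Jeavons, and A. Krokhin. 2005. Classifying the complexity of constraints using finite algebras. *SIAM Journal on Computing*, 34:720–742.

W. Buszkowski and G. Penn. 1990. Categorial grammars determined from linguistic data by unification. *Studia Logica*, 49:431–454.

C. Costa Florêncio. 2000. Consistent identification in the limit of some of Penn and Buszkowski's classes is NP-hard. In *Computational Linguistics in the Netherlands 1999*.

C. Costa Florêncio. 2001. Consistent identification in the limit of any of the classes k-valued is NP-hard. In *Logical Aspects of Computational Linguistics*, pages 125–138. Springer.

C. Costa Florêncio. 2002. Consistent identification in the limit of rigid grammars from strings is NP-hard. In *Proceedings of ICGI 2002*, pages 49–62. Springer.

C. Costa Florêncio and H. Fernau. 2012. On families of categorial grammars of bounded value, their learnability and related complexity questions. *Theoretical Computer Science*, 452:21–38.

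K. Čulík II, J. Gruska, and A. Salomaa. 1984. Systolic trellis automata, part I. *International Journal of Computer Mathematics*, 15:195–212.

T. Feder and M. Y. Vardi. 1998. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. *SIAM Journal on Computing*, 28:57–104.

E. M. Gold. 1967. Language identification in the limit. *Information and Control*, 10:447–474.

O. H. Ibarra and S. M. Kim. 1984. Characterizations and computational complexity of systolic trellis automata. *Theoretical Computer Science*, 29:123–153.

M. Kanazawa. 1998. *Learnable Classes of Categorial Grammars*. CSLI Publications.

K. Kearnes, P. Marković, and R. McKenzie. 2014. Optimal strong Mal'cev conditions for omitting type 1 in locally finite varieties. *Algebra Universalis*, 72:91–100.

R. E. Ladner. 1975. On the structure of polynomial time reducibility. *Journal of the ACM*, 22:155–171.

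L. Pitt. 1989. Inductive inference, DFAs, and computational complexity. In *Analogical and Inductive Inference*, LNCS 397, pages 18–44. Springer.

M. H. Siggers. 2010. A strong Mal'cev condition for locally finite varieties omitting the unary type. *Algebra Universalis*, 64:15–20.

R. Wiehagen and T. Zeugmann. 1994. Ignoring data may be the only way to learn efficiently. *Journal of Experimental and Theoretical Artificial Intelligence*, 6:131–144.

D. Zhuk. 2020. A proof of the CSP dichotomy conjecture. *Journal of the ACM*, 67(5).
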